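# High-Accuracy Isotropic Transport and Denoising on a Pixel Grid Are as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotropic total variation (TV) denoising, TV segmentation, and the flux form of the earth mover's distance (EMD) are standard applications of the primal-dual hybrid gradient method (PDHG) and ADMM. Their only matrix is a finite-difference operator, and their anisotropic versions are network flow problems. One may therefore hope that a good preconditioner solves them to high accuracy in nearly linear time. We prove that any such algorithm would also solve dense linear programs with bounded variables in time nearly linear in their size.

We treat the usual forward-difference discretization on an unweighted square grid, and running times polylogarithmic in the inverse accuracy. Up to polylogarithmic factors, each of the three problems is equivalent to general linear programming with bounded variables and nearest-neighbor constraints on a two-dimensional grid. A dense $n\times n$ program with integer data bounded by $U$ fits in an image of side $O(n\log(nU))$. For EMD the reduction is exact: every nonempty rational polytope is an affine image of the set of optimal fluxes between two integer images.

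These worst-case reductions apply to all algorithms. We also show unconditionally that no fixed admissible preconditioners give PDHG a uniform linear rate in the distance to the solution set, even for EMD between two point masses.

## 1. Introduction

We study three problems on a grid of $N\times N$ pixels:

$$\operatorname*{minimize}_{m}\ \|m\|_{1,2}\quad\text{subject to}\quad \operatorname{div}m=\rho, \tag{1.1}$$

$$\operatorname*{minimize}_{u}\ \|Du\|_{1,2}+\tfrac12\|u-b\|_2^2, \tag{1.2}$$

$$\operatorname*{minimize}_{0\le u\le 1}\ \|Du\|_{1,2}-\langle b,u\rangle. \tag{1.3}$$

Here $D$ is the forward-difference gradient, $\operatorname{div}=-D^T$, and $\|\cdot\|_{1,2}$ sums the Euclidean lengths of a vector field over the pixels. Problem (1.1) is the EMD between the positive and negative parts of $\rho$ [15]. Problem (1.2) is Rudin–Osher–Fatemi denoising [18, 2], and (1.3) is convex two-phase segmentation [4].

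Problems of this kind have guided the development of primal-dual methods [3]. We ask how much their special structure can help when an accurate solution is required.

### 1.1. Background

PDHG is often slow at high accuracy, and preconditioning is a common remedy. Pock and Chambolle [17] used diagonal preconditioners. Liu, Xu, and Yin [16] used non-diagonal ones, which for (1.1) means a grid Laplacian treated by a few red-black sweeps. They observed large speedups and left open the choice of better preconditioners for specific structures.

There are reasons to expect much more from this structure. Jacobs, Léger, Li, and Osher [13] proved iteration bounds for (1.1) and (1.2) that do not depend on the grid size, though they are polynomial in the inverse accuracy. If $\|\cdot\|_{1,2}$ is replaced by $\|\cdot\|_1$, all three problems become network flow problems or their duals, and these can be solved to high accuracy in almost linear time [5].

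Hardness results are known for other problems. Itai [12] reduced linear programming to two-commodity flow through equal-flow constraints, and Ding, Kyng, and Zhang [8] made the reduction nearly linear. De Loera and Onn [7] represented all rational polytopes by three-way transportation problems.

The closest work is by Kyng and Zhang [14]. They showed that Newton systems for isotropic TV on general weighted graphs are as hard as general linear systems. Their result concerns a subroutine of interior-point methods, and the graph and its weights encode the instance. In (1.1)–(1.3) the graph is fixed, planar, and unweighted, and the only input is an image. We know of no earlier hardness result for these problems.

### 1.2. Contributions

We show that each of (1.1)–(1.3) can simulate any *grid LP*, that is, any linear program with bounded variables and nearest-neighbor constraints on a square grid. If the LP has $r$ variables and constraints per site and integer data bounded by $U$, the side of the grid grows by a factor $O(r^3\log U)$. The required accuracy changes only polynomially (Theorems 3.2 and 3.4).

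The converse reductions also hold, so the three problems and grid LPs share one complexity exponent at high accuracy (Theorem 3.5). An algorithm with cost $\tilde O(N^\theta)$ for any of them solves dense $n\times n$ linear programs with bounded variables at cost $\tilde O(n^\theta)$ (Corollary 4.1). The fastest methods we know for dense programs cost at least a matrix multiplication [6].

The difficulty comes from the Euclidean norm at each pixel. In (1.1), an optimal potential fixes the direction of the flux, so a pixel must split its flow in a prescribed ratio. We construct one potential with periodic gradient whose ratios permit arithmetic and let signals cross. The masses $\rho$ then select the computation.

Finally, we give an elementary unconditional bound on the tail of PDHG, valid for every fixed admissible pair of preconditioners (Proposition 4.2).

### 1.3. Organization

Section 2 fixes notation. Section 3 turns a grid LP into a simple parallel program, embeds this program in the three problems, and proves their equivalence. Section 4 draws the consequences for primal-dual methods, and Section 5 concludes. Appendix A contains the converse reductions.

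## 2. Preliminaries

Pixels are indexed by $(i,j)\in\{1,\dots,N\}^2$, and $|\cdot|$ is the Euclidean norm on $\mathbb R^2$. We set
$$(Du)_{ij}=(u_{i+1,j}-u_{ij},\ u_{i,j+1}-u_{ij}),$$
with the first component zero if $i=N$ and the second zero if $j=N$. A *flux* is a field $m=(m^1,m^2)$ with $m^1_{N,j}=m^2_{i,N}=0$. Let $\mathcal B$ be the set of fluxes with $|p_{ij}|\le1$ at every pixel.

The duals of (1.2) and (1.3) maximize over $p\in\mathcal B$ the respective functions
$$\tfrac12\|b\|_2^2-\tfrac12\|b-\operatorname{div}p\|_2^2,\qquad -\sum_{i,j}\max\{(b-\operatorname{div}p)_{ij},0\}. \tag{2.1}$$
The solution of (1.2) is $u^\star=b-\operatorname{div}p^\star$. If $b$ has zero sum, the second function in (2.1) equals $-\frac12\|b-\operatorname{div}p\|_1$.

To solve (1.1) *to accuracy $\mu$* is to find a flux with $\|\operatorname{div}m-\rho\|_1\le\mu$ and cost at most $\mu$ above the optimum. For (1.2) and (1.3), it is to find a feasible primal-dual pair with duality gap at most $\mu$.

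**Definition 2.1.** A *grid LP* with parameters $(n,r,U)$, $U\ge2$, has variables $v_{ij}\in[-1,1]^r$ and constraints
$$A_{ij}v_{ij}+B_{ij}v_{i-1,j}+C_{ij}v_{i,j-1}\le d_{ij},\qquad 1\le i,j\le n.$$
The matrices are $r\times r$, all data are integers in $[-U,U]$, and terms outside the grid are omitted. Its feasible set is denoted by $P$. An *$\varepsilon$-solution* violates each constraint and bound by at most $\varepsilon$. To solve the LP to accuracy $\varepsilon$ is to find an $\varepsilon$-solution whenever $P\neq\emptyset$.

We count arithmetic operations. The notation $\tilde O$ hides polynomials in $r$, in the bit length of an input entry, and in the logarithms of the size and the inverse accuracy.

A *stream function* is an array $(\psi_{ij})_{0\le i,j\le N}$ that vanishes when $i$ or $j$ lies in $\{0,N\}$. We use the rotated coordinates $t=i+j$ and $\ell=i-j$, and call $t$ the *layer*. At a pixel $(t,\ell)$, abbreviate
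$$\psi=\psi(t,\ell),\qquad \psi_L=\psi(t-1,\ell-1),\qquad \psi_R=\psi(t-1,\ell+1),$$
and define
$$\operatorname{curl}\psi=(\psi-\psi_R,\ \psi_L-\psi). \tag{2.2}$$
In these coordinates,
$$Dz(t,\ell)=\big(z(t+1,\ell+1)-z(t,\ell),\ z(t+1,\ell-1)-z(t,\ell)\big).$$

**Lemma 2.2.** *The divergence-free fluxes are exactly the curls of stream functions. There is a linear map $R$ such that $\operatorname{div}Re=e$ and $\|Re\|_{1,2}\le2N\|e\|_1$ for every $e$ with zero sum. Computing $Re$ or a stream function costs $O(N^2)$.*

*Proof.* Substitution gives $\operatorname{div}\operatorname{curl}\psi=0$. If $\operatorname{div}m=0$, take $\psi_{ij}=\sum_{j'\le j}m^1_{ij'}$. To define $R$, route every entry of $e$ to the pixel $(1,1)$ in a spanning tree of depth at most $2N$. ∎

## 3. Main results

### 3.1. Tape programs

A *tape program* acts on $W$ real cells for $T$ steps. In each step, gates are applied to disjoint pairs of adjacent cells, and the other cells are idle. A gate takes the left and right values $(x,y)$ to $(x',y')$.

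| Gate | Conditions |
|---|---|
| idle (one cell) | $x'=x$ |
| swap | $x'=y,\quad y'=x$ |
| mean | $x'=(x+y)/2,\quad y'=y$ |
| copy, with constant $c$ | $x'=y+c,\quad y'=y$ |
| guess | $x'+y'=2y$ |
| test | $x'=x,\quad y'=y,\quad y'\ge x$ |

Cell $W$ is the *reference*. It is always idle or the right cell of a copy or test gate. Write $\phi_k^\tau$ for the value of cell $k$ at time $\tau$.

An *exact run* starts from the zero tape and satisfies all the conditions. The *relaxed* conditions replace every "$=$" in the table by "$\ge$". An *$\eta$-run* is any array that satisfies the relaxed conditions, and also $\phi_W^T\le\phi_W^0$, each up to an error $\eta$.

**Lemma 3.1.** *For every grid LP there is a tape program with $W=O(nr)$ and $T=O(nr^3\log U)$, and a linear map $\lambda$, such that:*

1. *every $v\in P$ equals $\lambda(\phi)$ for an exact run $\phi$ with values in $[-2,2]$;*
2. *for every $\eta$-run $\phi$, the point $\lambda(\phi)$ is a $4QT\eta$-solution.*

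*Here $Q=O(rU)$ is an integer, and all constants of the program lie in $Q^{-1}\mathbb Z\cap[-1,1]$.*

*Proof.* Treat the variable bounds as further constraints. Each site then has $3r$ constraints, each with at most $3r$ terms. Take the least $L$ and $\kappa$ with $2^L>U$ and $2^\kappa\ge3r$, and let $Q=2^{L+\kappa}$.

The tape consists of $n$ windows of $O(r)$ cells, followed by the reference. Window $i$ holds a *ground* cell, scratch cells, and the variables of the current and previous sites in column $i$. Using $O(r)$ swaps, we can apply a gate to any two cells in two adjacent windows. Windows of equal parity work in parallel. The program has three phases.

First, it copies the reference to the ground of window $n$, then that ground to window $n-1$, and so on.

Second, for $j=1,\dots,n$, each window $i$ processes the site $(i,j)$. For each variable $v$ of the site, it applies a guess gate to a copy of the ground. In an exact run this produces $(v,-v)$. Once all windows have guessed, each constraint $\sum_l a_lv_l\le d$ is checked as follows.

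- Start an accumulator as a copy of the ground, and read the $L$ bits of $|a_l|$ from lowest to highest. Take the mean with the cell holding $\operatorname{sign}(a_l)v_l$ for a one, and with the ground for a zero. The result is $2^{-L}a_lv_l$.
- Average these results in a binary tree with $2^\kappa$ leaves, padded with copies of the ground.
- Subtract $d/Q$ by a copy gate, and test the result against the ground, with the ground as the right cell.

Third, the program tests the ground of window $1$ against that of window $2$, then $2$ against $3$, and so on, ending with the reference.

The bounds on $W$ and $T$ follow by counting. Let $\lambda$ read each variable from the left output of its guess gate and subtract $\phi_W^0$. Part 1 holds by construction.

For part 2, note that all conditions are invariant under adding a constant, so we may assume $\phi_W^0=0$. Let $\bar\phi$ be the exact computation with guesses $v=\lambda(\phi)$, ignoring the test inequalities.

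At time $\tau$, every ground and every direct copy of it is at least $-\tau\eta$. The right output of a guess made at that time is therefore at least $-v-(2\tau+1)\eta$. Every other gate increases the largest downward error by at most $\eta$. Hence each value computed by the program is at least its value in $\bar\phi$ minus $2T\eta$.

On the other hand, each tested value is joined to $\phi_W^T$ by a chain of at most $T$ relaxed inequalities through the grounds. It is therefore at most $(T+1)\eta$. Thus
$$Q^{-1}\Big(\sum_l a_lv_l-d\Big)\le(3T+1)\eta\le4T\eta.\qquad∎$$

### 3.2. Denoising and segmentation

Near a boundary point, the unit disc looks like a half-plane. The image $b$ lets us choose that half-plane separately at each pixel.

**Theorem 3.2.** *Given a grid LP and $\varepsilon\in(0,1)$, one can construct a zero-sum image $b$ of side $N=O(nr^3\log U)$ and an affine map $\pi$ with the following properties.*

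1. *If $P\ne\emptyset$, then $b=\operatorname{div}p$ for some $p\in\mathcal B$.*
2. *If $p\in\mathcal B$ and $\|b-\operatorname{div}p\|_1\le\mu:=(\varepsilon/(NU))^C$, then $\pi(p)$ is an $\varepsilon$-solution.*

*Here $C$ is an absolute constant. The entries of $b$ lie in $[-4,4]$ and have $O(\log(NU/\varepsilon))$ bits. Constructing $b$ and evaluating $\pi$ cost $\tilde O(N^2)$.*

By (2.1), the denoised image $u^\star$ is zero if the LP is feasible, and $\|u^\star\|_1>\mu$ if it has no $\varepsilon$-solution. In the same two cases, the value of (1.3) is $0$ or less than $-\mu/2$.

*Proof.* **Step 1: one inequality per pixel.** Take the program of Lemma 3.1. Store $\phi_k^\tau$ in $\psi(t_0+4\tau,\,4(k-W))$. Choose an even $t_0$ and $N=O(T+W)$ so that these pixels lie well inside the grid.

We assign to each pixel at most one inequality in $\psi,\psi_L,\psi_R$. An idle cell at position $\ell$ follows the path $\ell,\ell+1,\ell,\ell+1,\ell$ through the layers, and each value on the path must be at least the preceding one.

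For a gate, use local coordinates in which the inputs $x,y$ lie at $(0,-2),(0,2)$ and the outputs $x',y'$ at $(4,-2),(4,2)$. Name the intermediate values as follows:

- $X,Y$ at $(1,-1),(1,1)$;
- $E,F,G$ at $(2,-2),(2,0),(2,2)$;
- $X',Y'$ at $(3,-1),(3,1)$.

Impose $Y\ge y$, $x'\ge X'$, and $y'\ge Y'$. Also impose $X\ge x$, except in a guess gate. The remaining five pixels receive these inequalities.

| Gate | at $E$ | at $F$ | at $G$ | at $X'$ | at $Y'$ |
|---|---|---|---|---|---|
| swap | $E\le X$ | $2F\ge X+Y$ | $G\le Y$ | $X'\ge2F-E$ | $Y'\ge2F-G$ |
| mean | none | $2F\ge X+Y$ | $G\ge Y$ | $X'\ge F$ | $Y'\ge G$ |
| copy | none | $F\ge Y+c$ | $G\ge Y$ | $X'\ge F$ | $Y'\ge G$ |
| guess | $E\ge X$ | $F\ge2Y-X$ | none | $X'\ge E$ | $Y'\ge F$ |
| test | $E\ge X$ | $X\le Y$ | $G\ge Y$ | $X'\ge E$ | $Y'\ge G$ |

Each row implies the relaxed conditions of its gate. For example, the swap gives $x'\ge2F-E\ge X+Y-X\ge y$. It is a one-sided linear analogue of the classical crossover in planar Boolean circuits [10].

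Extend the idle path of the reference in both directions, to the boundary values $\psi_{1,0}=\psi_{N,N-1}=0$. This gives $\phi_W^T\le0\le\phi_W^0$.

An exact run with values in $[-2,2]$ now yields a stream function satisfying all the inequalities, with unused values set to zero. It has $|\psi|\le2$, so $|\operatorname{curl}\psi|\le6$. Conversely, a stream function that violates each inequality by at most $\eta$ yields an $O(N\eta)$-run.

**Step 2: from half-planes to discs.** The coefficients of each inequality sum to zero. By (2.2), it can be written as
$$\langle\nu,\operatorname{curl}\psi\rangle\le\gamma,\qquad |\nu|=1,\quad|\gamma|\le1.$$
Let $\delta\le1/20$. At a pixel with an inequality, let $p^0$ be a dyadic approximation, within distance $\delta^2$, of
$$(1-\delta\gamma-50\delta^2)\,\nu.$$
Keep zero components zero, and put $p^0=0$ at all other pixels. The only constrained pixel with $i=N$ or $j=N$ is $(N,N-1)$, where $\nu=(0,1)$. So $p^0$ is a flux. Set $b=\operatorname{div}p^0$.

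Suppose $P\ne\emptyset$. Take $\psi$ from an exact run and put $p=p^0+\delta\operatorname{curl}\psi$, so that $\operatorname{div}p=b$. At an unconstrained pixel, $|p|\le6\delta<1$. At a constrained pixel, before rounding, the component of $p$ along $\nu$ lies in $[0,1-50\delta^2]$, and the orthogonal component has size at most $6\delta$. Therefore
$$|p|\le\sqrt{1-14\delta^2}+\delta^2\le1.$$
This proves part 1.

Now let $p\in\mathcal B$ satisfy $\|b-\operatorname{div}p\|_1\le\delta^2/(2N)$. By Lemma 2.2,
$$p+R(b-\operatorname{div}p)=p^0+\delta\operatorname{curl}\psi$$
for a stream function $\psi$ that depends affinely on $p$. This flux has length at most $1+\delta^2$ at every pixel. Its inner product with $\nu$ gives
$$\langle\nu,\operatorname{curl}\psi\rangle\le\gamma+52\delta.$$
We obtain an $O(N\delta)$-run $\phi$. By Lemma 3.1, $\pi(p):=\lambda(\phi)$ is an $O(QN^2\delta)$-solution. Taking $\delta$ to be a small multiple of $\varepsilon/(QN^2)$ proves part 2. ∎

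### 3.3. Earth mover's distance

For (1.1) the directions cannot be chosen pixel by pixel, because they must form the gradient of a potential. We first describe the instructions that our potential will provide. Write
$$[x,y]=(7x+y)/8.$$

A *row program* acts on an array of cells $\chi_k$. In each step, every cell executes one of four instructions:

- *keep*: $\chi_k'=\chi_k$;
- *left*: $\chi_k'=[\chi_k,\chi_{k-1}]$;
- *right*: $\chi_k'=[\chi_k,\chi_{k+1}]$;
- *free*: $\chi'_k$ is arbitrary.

Each difference $\chi'_{k-1}-\chi'_k$ may also be given a lower bound, an upper bound, or both. We *tie* two adjacent cells by setting both bounds to zero.

**Lemma 3.3.** *A tape program from Lemma 3.1 can be simulated by a row program with $O(W)$ cells, $O(T)$ steps, and bounds in $Q^{-1}\mathbb Z\cap[-1,1]$. Every exact run with values in $[-2,2]$ extends to an execution with values in $[-2,2]$. Every execution with errors at most $\eta$ restricts to an $O(T\eta)$-run.*

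*Proof.* Give each tape cell a block of row cells of sufficiently large constant length. Freeing a spare cell introduces a new unknown, and tying it to a neighbor makes a copy. So values can be duplicated, shifted, and discarded.

To exchange neighboring values $x,y$, introduce unknowns $\xi,\zeta$ and arrange six consecutive cells as
$$(\xi,\ x,\ x,\ y,\ \zeta,\ \zeta).$$
Apply (keep, left, right, free, left, keep), and tie the four middle cells. This imposes $[x,\xi]=[x,y]=[\zeta,y]$. Equivalently, $\xi=y$ and $\zeta=x$, so the outer cells hold the exchanged values.

We can now bring together copies of any two values in a pair of blocks, to compute their bracket or to bound their difference. This implements the swap, copy, and test gates. The identity
$$\big[[w,x],[y,w]\big]-w=\tfrac7{64}(x+y-2w)$$
lets us impose $x+y=2w$ on any three values. This implements the mean and guess gates.

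Each gate takes a bounded number of steps, and we pad all gates to the same length. In an exact run, intermediate values are convex combinations of tape values, and unused cells can be set to zero. Each gate condition follows from a fixed linear combination of boundedly many instructions and bounds, so it has error $O(\eta)$. In particular, the reference drifts by at most $O(T\eta)$. ∎

**Theorem 3.4.** *Given a grid LP, one can construct a zero-sum integer array $\rho$ of side $N=O(nr^3\log U)$ with $\|\rho\|_\infty=O(rU)$, a number $V\in\mathbb Z+\sqrt2\,\mathbb Z$, and an affine map $\pi$ with the following properties.*

1. *The optimal value of (1.1) is at least $V$, with equality if and only if $P\ne\emptyset$. In that case, $\pi$ maps the set of optimal fluxes onto $P$.*
2. *Let $\varepsilon\in(0,1)$ and $\mu=(\varepsilon/(NU))^C$. If $\|\operatorname{div}m-\rho\|_1\le\mu$ and $\|m\|_{1,2}\le V+\mu$, then $\pi(m)$ is an $\varepsilon$-solution.*

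*Here $C$ is an absolute constant. Constructing $\rho$ and evaluating $\pi$ cost $\tilde O(N^2)$.*

*Proof.* **Step 1: the potential.** Let $s=1/\sqrt2$. For even $\ell$, put $e(\ell)=-1$ if $\ell\equiv4$ or $8\pmod{12}$, and $e(\ell)=1$ otherwise. Define $z$ by $z(t+6,\ell)=z(t,\ell)+1-s$ and the following table, in which congruences are modulo $4$.

| $t$ | $\ell$ | $z(t,\ell)$ | $Dz(t,\ell)$ |
|---|---|---|---|
| 0 | $\equiv0$ | $s$ | $(-s,-s)$ |
| 0 | $\equiv2$ | $s-1$ | $(1-s,1-s)$ |
| 1 | odd | $0$ | $s\,(e(\ell+1),e(\ell-1))$ |
| 2 | even | $s\,e(\ell)$ | $-s\,e(\ell)(1,1)$ |
| 3 | $\equiv1$ | $0$ | $(0,1)$ |
| 3 | $\equiv3$ | $0$ | $(1,0)$ |
| 4 | $\equiv0$ | $1$ | $(-1,0)$ |
| 4 | $\equiv2$ | $0$ | $(1,0)$ |
| 5 | $\equiv1$ | $0$ | $(0,1)$ |
| 5 | $\equiv3$ | $1$ | $(0,-1)$ |

In the second line $|Dz|=\sqrt2-1$, and there we put $\sigma=(0,0)$. In every other line $|Dz|=1$, and we let $\sigma\in\{0,\pm1\}^2$ be the sign vector of $Dz$. Restricting $z$ to the finite grid preserves $|Dz|\le1$.

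**Step 2: aligned fluxes.** We will choose a number $c$ at each pixel. Set $m^0=c\sigma$, except that $m^0=0$ when $i=N$ or $j=N$. Define
$$\rho=\operatorname{div}m^0,\qquad V=\langle Dz,m^0\rangle.$$
Every feasible flux has the form $m=m^0+\operatorname{curl}\psi$. Since curls are orthogonal to gradients,
$$\|m\|_{1,2}-V=\sum_{i,j}\big(|m_{ij}|-\langle(Dz)_{ij},m_{ij}\rangle\big)\ge0. \tag{3.1}$$

At a pixel with $i,j<N$, the summand vanishes exactly when $m_{ij}$ is a nonnegative multiple of $\sigma$. We then call the pixel *aligned*. By (2.2), alignment is equivalent to the following conditions.

| $\sigma$ | Equality | Inequality |
|---|---|---|
| $\pm(1,0)$ | $\psi=\psi_L$ | $c\pm(\psi_L-\psi_R)\ge0$ |
| $\pm(0,1)$ | $\psi=\psi_R$ | $c\pm(\psi_L-\psi_R)\ge0$ |
| $\pm(1,1)$ | $\psi=(\psi_L+\psi_R)/2$ | $c\pm(\psi_L-\psi_R)/2\ge0$ |
| $\pm(1,-1)$ | $\psi_L=\psi_R$ | $c\pm(\psi-\psi_R)\ge0$ |
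| $(0,0)$ | $\psi=\psi_L=\psi_R$ | none |

Unless stated otherwise we take $c=20$. The inequality then holds automatically whenever $\|\psi\|_\infty\le10$.

**Step 3: one tile executes one instruction.** Divide the plane into tiles
$$6\tau\le t\le6\tau+5,\qquad 12k\le\ell\le12k+11.$$
We use coordinates local to a tile and assume that its pixels and those of its neighbors are aligned.

Consider first layers $3$ to $5$. The equalities of layer $3$ give
$$\psi(3,4h+1)=\psi(3,4h+3)=\psi(2,4h+2),\qquad h=0,1,2.$$
Those of layers $4$ and $5$ give $\psi(5,\ell)=\psi(4,\ell+1)=\psi(3,\ell)$. The inequalities at $(4,4h)$ and $(5,4h+1)$ read
$$-c(5,4h+1)\le\psi(3,4h-1)-\psi(3,4h+1)\le c(4,4h). \tag{3.2}$$

In every tile, set both constants in (3.2) to zero for $h=1,2$. Then $\psi$ is constant on layer $5$ of the tile. Call this constant $\chi_k^{\tau+1}$. For $h=0$, we use (3.2) to impose the bounds of the row program on $\chi^{\tau+1}_{k-1}-\chi_k^{\tau+1}$.

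Now consider layers $0$ to $2$. Write $\chi=\chi_k^\tau$, $\chi_\pm=\chi_{k\pm1}^\tau$, and $\chi'=\chi_k^{\tau+1}$. The preceding tile gives $\psi(-1,\ell)=\chi$ for $\ell=1,3,\dots,11$. Hence $\psi(0,\ell)=\chi$ for $\ell=2,4,\dots,10$, and
$$\psi(0,0)=\frac{\chi_-+\chi}2,\qquad \psi(1,1)=\frac{\chi_-+3\chi}4,\qquad\psi(1,11)=\frac{3\chi+\chi_+}4.$$

At $(1,\ell)$ for $\ell=3,5,7,9$, we have $\sigma=\pm(1,-1)$. The equality $\psi_L=\psi_R$ already holds there, so it leaves $f_\ell:=\psi(1,\ell)-\chi$ undetermined. Every pixel of layer $2$ takes a mean. Evaluating at $\ell=2,6,10$ gives
$$\chi'=[\chi,\chi_-]+\frac{f_3}2=\chi+\frac{f_5+f_7}2=[\chi,\chi_+]+\frac{f_9}2. \tag{3.3}$$

With $c=0$, the pixels $(1,3),(1,5),(1,7),(1,9)$ impose, respectively,
$$f_3\le0,\qquad f_5\ge0,\qquad f_7\le0,\qquad f_9\ge0,$$
and the pixels $(2,4),(2,6),(2,8)$ impose
$$f_3\ge f_5,\qquad f_7\ge f_5,\qquad f_7\ge f_9.$$
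Thus, for $\ell\in\{4,6,8\}$, setting $c=0$ at the three pixels $(1,\ell\pm1)$ and $(2,\ell)$ forces $f_{\ell-1}=f_{\ell+1}=0$. By (3.3), the choices $\ell=4,6,8$ execute *left*, *keep*, and *right*. Making none of these choices executes *free*.

**Step 4: the exact statement.** Program the tiles with the row program of Lemma 3.3, and let all other tiles be free. Translate by whole tiles and take $N=O(T+W)$, so that the program has a margin of several tiles inside the grid.

If a feasible flux has cost $V$, it is aligned by (3.1). Step 3 gives an execution of the row program, hence a $0$-run $\phi$, and $\lambda(\phi)\in P$ by Lemma 3.1.

Conversely, let $v\in P$. Take a corresponding execution with values in $[-2,2]$, and extend it by zero to the other tiles. In each tile, solve (3.3) for the $f_\ell$, taking $f_7=0$ if the instruction is *right* and $f_5=0$ otherwise. The equalities in Step 2 then determine $\psi$.

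We have $|f_\ell|\le8$ and so $\|\psi\|_\infty\le10$. All default inequalities therefore hold, and the others hold by construction. Also, $\psi$ vanishes near the boundary. So $m^0+\operatorname{curl}\psi$ has cost $V$ and encodes $v$.

**Step 5: stability.** Given any flux $m$, put $\tilde m=m+R(\rho-\operatorname{div}m)$. Read $\phi$ from the stream function of $\tilde m-m^0$, and define $\pi(m)=\lambda(\phi)$. With this map, Step 4 proves part 1.

Under the hypotheses of part 2, Lemma 2.2 gives
$$\Delta:=\|\tilde m\|_{1,2}-V\le3N\mu,\qquad \|\tilde m\|_{1,2}=O(N^2).$$
Each summand of (3.1) for $\tilde m$ is at most $\Delta$. Consider a pixel with $i,j<N$. If $\sigma=0$, then $|\tilde m_{ij}|\le2\Delta$. Otherwise $\nu=(Dz)_{ij}$ is a unit vector, and
$$\big|\tilde m_{ij}-|\tilde m_{ij}|\nu\big|^2=2|\tilde m_{ij}|\big(|\tilde m_{ij}|-\langle\nu,\tilde m_{ij}\rangle\big)=O(N^2\Delta).$$

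So every alignment condition holds up to $\eta=O(N^{3/2}\sqrt\mu)$. Step 3 derives each instruction and bound from boundedly many of these conditions, so the row program is executed with errors $O(\eta)$. By Lemmas 3.3 and 3.1, $\pi(m)$ is an $O(QT^2\eta)$-solution. This proves part 2 for large enough $C$.

Finally, every $c$ lies in $Q^{-1}\mathbb Z\cap[-20,20]$. Scaling $\rho$, $V$, and all fluxes by $Q$ gives the stated integrality and size. ∎

### 3.4. Equivalence of the problems

**Theorem 3.5.** *Fix $\theta\ge2$. Suppose that one of the four problems (1.1), (1.2), (1.3), and grid LP can be solved to any prescribed accuracy in $\tilde O(N^\theta)$ operations on grids of side $N$. Then all four can.*

*Proof.* Theorem 3.4 reduces a grid LP to (1.1).

For a feasible grid LP, take the image $b$ of Theorem 3.2. Some $p\in\mathcal B$ has $\operatorname{div}p=b$. By (2.1), any pair with duality gap at most $\mu^2/(2N^2)$, in either (1.2) or (1.3), then satisfies $\|b-\operatorname{div}p\|_1\le\mu$. So grid LPs also reduce to these two problems.

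Appendix A reduces each of (1.1)–(1.3) to a grid LP. Every one of these reductions changes the side, the bit length, and the logarithm of the accuracy only by factors hidden in $\tilde O$. ∎

## 4. Consequences for primal-dual methods

### 4.1. Dense linear programs

**Corollary 4.1.** *Let $G\in\mathbb Z^{n\times n}$ and $d\in\mathbb Z^n$ have entries bounded by $U\ge2$, and suppose that $P_0=\{v\in[-1,1]^n:Gv\le d\}$ is nonempty.*

1. *$P_0$ is an affine image of the set of optimal fluxes of an integer instance of (1.1) with side $O(n\log(nU))$.*
2. *If one of (1.1)–(1.3) can be solved in $\tilde O(N^\theta)$ operations, where $\theta\ge2$, then an $\varepsilon$-solution for $P_0$ can be found in $\tilde O(n^\theta)$ operations.*

*Proof.* At site $(i,j)$, store a copy $v_{ij}$ of $v_i$ and a scaled partial sum $w_{ij}\in[-1,1]$. With $w_{0j}=0$, impose
$$v_{ij}=v_{i,j-1}\ \ (j>1),\qquad nU(w_{ij}-w_{i-1,j})=G_{ji}v_{ij},\qquad nUw_{nj}\le d_j.$$
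After padding, this is a grid LP with parameters $(n,5,nU)$. Projection to $(v_{i1})_i$ maps its feasible set onto $P_0$, and maps $\varepsilon$-solutions to $O(n^2U\varepsilon)$-solutions. Apply Theorems 3.4 and 3.5. ∎

After scaling and padding, part 1 covers every nonempty rational polytope.

With sparse preconditioners and a fixed number of inner sweeps, an iteration of the method of [16] costs $O(N^2)$. Suppose that some method with $\tilde O(N^2)$ cost for its setup and for each iteration always solved (1.1) in $\tilde O(N^\beta)$ iterations. Then the dense programs above could be solved in $\tilde O(n^{2+\beta})$ operations. The same holds for adaptive preconditioners, multigrid cycles, and restarts. This is consistent with [13], whose bounds are polynomial in the inverse accuracy.

### 4.2. Fixed preconditioners

Put $A=\operatorname{div}$. Preconditioned PDHG for (1.1) is
$$m^{k+1}=\operatorname*{argmin}_m\Big\{\|m\|_{1,2}+\langle Am,z^k\rangle+\tfrac12\|m-m^k\|_{M_1}^2\Big\},$$
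$$z^{k+1}=z^k+M_2^{-1}\big(A(2m^{k+1}-m^k)-\rho\big).$$
We call $M_1,M_2\succ0$ *admissible* if they satisfy the condition used in [16],
$$\tilde M=\begin{pmatrix}M_1&-A^T\\-A&M_2\end{pmatrix}\succeq0.$$

The next proof uses repeated squaring, as in the standard examples of weak conic error bounds [19].

**Proposition 4.2.** *Let $N\ge3$ and $q=2^{N-2}$. Let $\rho$ equal $1$ at $(1,1)$, $-1$ at $(N,1)$, and $0$ elsewhere, and let $S$ be the primal-dual solution set. There is a bounded set $\Omega$ such that, for every admissible pair, some $c>0$ satisfies*
$$\sup_{(m^0,z^0)\in\Omega}\operatorname{dist}\big((m^k,z^k),S\big)\ge c\,k^{-1/(q-1)}\qquad\text{for all }k\ge1.$$

*Proof.* The unit flux $m^\star$ along $j=1$ is optimal, as the potential $z_{ij}=i$ shows. Every optimal potential thus has $(Dz)_{i1}=(1,0)$ for $i<N$. Since $|Dz|\le1$, a first component equal to $1$ forces the second to vanish. Induction on $j$ gives $z_{ij}=z_{11}+i-1$ for $i+j\le N+1$. In particular, $z_{1N}=z_{11}$.

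For $0<\delta\le1/2$, let $\delta_j=\delta^{2^{N-j}}$. Put $z^0_{1j}=1+\delta_j$, and $z^0_{ij}=i$ for $i>1$. Let $\Omega$ consist of the points $w^0=(m^\star,z^0)$. Then
$$\operatorname{dist}(w^0,S)\ge(\delta-\delta_1)/\sqrt2\ge\delta/3.$$

Because $\delta_j=\delta_{j+1}^2$, we have $(1-\delta_j)^2+(\delta_{j+1}-\delta_j)^2\le1$. Hence $Dz^0$ becomes a subgradient of $\|\cdot\|_{1,2}$ at $m^\star$ after a change of size at most $\delta_2=\delta^q$ at the pixel $(1,1)$. Writing $w^k=(m^k,z^k)$, we get $\|w^1-w^0\|=O(\delta^q)$.

The iteration is nonexpansive in the $\tilde M$-seminorm, since it is a proximal point iteration in that metric [11]. The update formulas also show that $w^{k+1}$ is a Lipschitz function of $\tilde Mw^k$. So every step has length at most $K\delta^q$, with $K$ independent of $\delta$ and $k$. Therefore
$$\operatorname{dist}(w^k,S)\ge\delta/3-Kk\delta^q.$$
Take $\delta=\min\{1/2,(6Kk)^{-1/(q-1)}\}$. ∎

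## 5. Conclusion

At high accuracy, isotropic transport, denoising, and segmentation on a pixel grid are each equivalent to general linear programming on that grid. A nearly linear solver for any of them, however it is preconditioned, would be a nearly linear solver for dense linear programs with bounded variables. The reductions are not unconditional lower bounds on running time, and their instances are not natural images. They leave room for large practical speedups such as those in [16].

Three questions remain. (a) Does the equivalence hold for other isotropic discretizations and for isotropic TV-$L^1$ denoising? (b) Which assumptions on an image permit a nearly linear high-accuracy method? (c) What is the common exponent in Theorem 3.5? For comparison, interior-point methods take roughly $N^3$ operations on linear programs with the separator structure of the grid [9].

## Appendix A. Reduction of (1.1)–(1.3) to grid LPs

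Each of the three problems has an optimal primal-dual pair whose entries are polynomially bounded in $N$ and the magnitude of the data. For (1.1), normalize the potential by $z_{11}=0$.

After adding epigraph variables, the optimal pairs are described by three kinds of constraints:

- linear constraints on neighboring pixels;
- constraints $|(w_1,w_2)|\le w_0$, where a square $x^2\le y$ is written as $|(2x,y-1)|\le y+1$;
- one linear inequality saying that the duality gap, a sum over pixels, is at most zero.

We make the last inequality local by storing partial sums along each row and then along the last column. Copying variables between neighbors gives the coupling pattern of Definition 2.1.

For the norm constraints we use the construction of Ben-Tal and Nemirovski [1], with the dyadic rotations of Volder [20]. Let $K=\prod_{h=0}^{L-1}\sqrt{1+4^{-h}}<2$, and let $K'$ be $K$ rounded up to $L$ binary places. Replace $|(w_1,w_2)|\le w_0$ by the linear system
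$$\xi_0\ge|w_1|,\qquad\zeta_0\ge|w_2|,$$
$$\xi_{h+1}=\xi_h+2^{-h}\zeta_h,\qquad\zeta_{h+1}\ge|\zeta_h-2^{-h}\xi_h|\qquad(0\le h<L),$$
$$\zeta_L\le2^{1-L}\xi_L,\qquad\xi_L\le K'w_0.$$

Suppose the norm constraint holds, and take equalities in the first two lines. Step $h$ multiplies the length of $(\xi_h,\zeta_h)$ by $\sqrt{1+4^{-h}}$ and changes its angle $\alpha_h$ to $|\alpha_h-\arctan2^{-h}|$. Since $\alpha_0\le\pi/2$ and $\arctan2^{-h}\le2\arctan2^{-h-1}$, induction gives $\alpha_{h+1}\le\arctan2^{-h}$. So the last line holds, and the resulting LP is feasible. Let $H$ be a polynomially bounded power of two that exceeds all variables of this feasible point in absolute value, and restrict all variables to $[-H,H]$.

Conversely, suppose the system holds up to $\varepsilon$. Then
$$K|(w_1,w_2)|\le|(\xi_L,\zeta_L)|+O(L\varepsilon)\le(1+2^{1-L})K'w_0+O(L\varepsilon).$$
So the norm constraint holds up to $O(L\varepsilon+H2^{-L})$.

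We restore exact dual feasibility by scaling $p$ or $z$, and for (1.3) we clip $u$ to $[0,1]$. The duality gap, and the residual in (1.1), are then at most $\operatorname{poly}(N,H)(L\varepsilon+2^{-L})$. For accuracy $\mu$, it suffices to take $L$ and $\log(1/\varepsilon)$ of order $\log(NH/\mu)$.

Finally, divide the variables by $H$ and clear denominators in each constraint. This gives a feasible grid LP of side $N$, with $r=O(L)$ and with $\log U$ linear in $L$ and the input bit length. ∎
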